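# One-Bit Blockwise SGD with Error-Feedback Converges at a Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

One-bit distributed training sends the signs of each gradient block with their mean magnitude, and carries the compression error into the next iteration. Its analyses rely on a contraction constant that can be as small as the reciprocal of the block size. Their worst-case bounds are therefore trivial until the number of iterations exceeds the size of the largest layer. In this paper, we remove this dependence. Assuming only smoothness, a lower bound on the objective and bounded variance, we prove an $\mathcal O(1/\sqrt T)$ rate with constants independent of the dimension, the partition and the number of workers. The bound controls the squared blockwise $\ell_1$-norm of the gradient, and also its squared Euclidean norm on all but a $1/\sqrt T$ fraction of each block. It covers Nesterov's momentum applied after aggregation, and two-way compression with a different scaling factor on the server. Lower bounds show that the stepsize restriction and the excluded fraction are essentially sharp, and that no dimension-free linear speedup exists. With the usual scaling factor on the server, two workers suffice for exponential divergence on a convex quadratic.

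## 1 Introduction

Sending one bit per coordinate reduces the traffic of distributed SGD by a factor of almost 32 [2, 3]. Signs alone can fail to converge, and error-feedback repairs this by storing what was not transmitted [4, 5]. Zheng, Huang and Kwok [1] combined error-feedback with one scaling factor per parameter tensor and compression in both directions. Their method matched full-precision accuracy on ImageNet. Two-way error-feedback was proposed independently in [6], and an error in the treatment of decreasing stepsizes in [1] was identified in [7].

The standard theory uses one property of the compressor, namely $\|\mathcal C(v)-v\|^2\le(1-\delta)\|v\|^2$. For blockwise signs, the guaranteed value is $\delta=1/d_{\max}$, where $d_{\max}$ is the largest block size. The bound in [1] has a term of order $\delta^{-4/3}T^{-2/3}$. For one worker, Stich and Karimireddy [8] reduce the compression term to $1/(\delta T)$. Even this is trivial for $T\le d_{\max}$, and it reaches $1/\sqrt T$ only at $T\approx d_{\max}^2$. A tensor in ResNet-50 can have more than two million entries, whereas a hundred ImageNet epochs at the batch size of [1] take fewer than 150,000 iterations.

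Larger values of $\delta$ are observed empirically [1, 4]. However, the proofs need them for the error-corrected vectors produced by the algorithm, which the assumptions do not control. The dependence on $\delta$ persists in EF21 with two-way compression [9] and in recent work on scaled signs [11]. It cannot be removed using contraction alone: Huang *et al.* [10] prove an $\Omega(1/(\delta T))$ lower bound for zero-respecting algorithms with a worst-case compressor.

One can avoid the difficulty by changing what the workers send. Random rotations give one-bit compressors with constant $\delta$ [13], and signs of momentum without error-feedback have $\ell_1$ guarantees [14]. Decaying the stored error gives a dimension-free buffer bound, at the cost of an error floor [12]. We ask what holds for the usual worker rule.

The contributions are as follows. (i) We prove a dimension-free $\mathcal O(1/\sqrt T)$ rate for blockwise scaled signs with error-feedback. No density or boundedness assumption is made on the gradients or the errors. We know of no earlier such guarantee for this compressor. (ii) We give matching lower bounds. In particular, the speedup from $M$ workers established in [1] cannot hold uniformly in the dimension. (iii) We show that the server rule of [1] admits no bound of this kind, and that changing one scalar per block restores it.

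**Notations.** The Euclidean norm is $\|\cdot\|$, and $\operatorname{sign}(0)=1$. The coordinates are partitioned into blocks $\mathcal G_1,\dots,\mathcal G_B$ of sizes $d_b$, with subvectors $v_b$. A bar, or $\operatorname{avg}_i$, denotes the average over workers. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants.

## 2 Related Work: Blockwise SGD with Error-Feedback

The blockwise compressor of [1] and its associated norm are

$$
\mathcal C(v)_b=\frac{\|v_b\|_1}{d_b}\operatorname{sign}(v_b),
\qquad
N(v)^2=\|\mathcal C(v)\|^2=\sum_b\frac{\|v_b\|_1^2}{d_b}.
$$

Note that $\|v\|_1^2/d\le N(v)^2\le\|v\|^2$. Algorithm 1 leaves the server compressor $\tilde{\mathcal C}$ as a parameter.

**Algorithm 1** (Distributed blockwise SGD with error-feedback).

Initialize $e_{0,i}=\tilde e_0=m_{-1}=0$, and fix $\mu\in[0,1)$. For $t=0,1,\dots$:

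1. **Worker $i$** forms $p_{t,i}=e_{t,i}+\eta_tg_{t,i}$, pushes $\Delta_{t,i}=\mathcal C(p_{t,i})$, and sets $e_{t+1,i}=p_{t,i}-\Delta_{t,i}$.
2. **The server** forms $\tilde p_t=\tilde e_t+\bar\Delta_t$, broadcasts $\tilde\Delta_t=\tilde{\mathcal C}(\tilde p_t)$, and sets $\tilde e_{t+1}=\tilde p_t-\tilde\Delta_t$.
3. **Every worker** sets $m_t=\mu m_{t-1}+\tilde\Delta_t$ and $x_{t+1}=x_t-(1-\mu)(\mu m_t+\tilde\Delta_t)$.

For $\mu=0$ and $\tilde{\mathcal C}=\mathcal C$, this is dist-EF-blockSGD [1]. Its factors $\eta_{t-1}/\eta_t$ have been absorbed using the positive homogeneity of $\mathcal C$. When $M=1$, the choice $\tilde{\mathcal C}=\mathcal C$ is equivalent to the identity, since $\mathcal C\circ\mathcal C=\mathcal C$. Step 3 applies Nesterov's momentum after aggregation. The momentum method of [1] applies it before compression and is not covered here.

The usual proof compares $x_t$ with an error-corrected iterate, and bounds their distance by contraction [4, 5]. That distance need not be small in high dimension, so a different argument is required.

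## 3 Dimension-Free Convergence

### 3.1 Main Result

**Assumption 1.** $F$ has an $L$-Lipschitz gradient, and $F(x_0)-\inf F\le D$ for some $D>0$.

**Assumption 2.** Conditionally on the past, $\mathbb E_t[g_{t,i}]=\nabla F(x_t)$ and $\mathbb E_t\|g_{t,i}-\nabla F(x_t)\|^2\le\sigma^2$.

For the server we propose

$$
\mathcal C_\infty(v)_b=\tfrac12\|v_b\|_\infty\operatorname{sign}(v_b).
$$

Its messages have the same format and size as those of $\mathcal C$.

Let $\|v\|_{(\alpha)}$ be the Euclidean norm of $v$ after the $\lfloor\alpha d_b\rfloor$ entries of largest magnitude are removed from each block. It equals $\|v\|$ when $\alpha d_{\max}<1$. It also satisfies $\|v+v'\|_{(\alpha)}\le\|v\|_{(\alpha)}+\|v'\|$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\tilde{\mathcal C}$ be the identity or $\mathcal C_\infty$. Suppose that $\eta=\eta_0\ge\eta_1\ge\dots>0$ and $\eta L\le c(1-\mu)^2$. For every dimension, partition and number of workers,*

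$$
\sum_{t<T}\eta_t^2\,\mathbb E\Big[N(\nabla F(x_t))^2+\|\nabla F(x_t)\|_{(\eta L)}^2\Big]
\le C\exp\Big(\frac{C\eta^2L^2T}{(1-\mu)^2}\Big)\,\eta\Big[D+L\sigma^2\sum_{t<T}\eta_t^2\Big].
$$

The exponential factor resembles that of SGD with variance proportional to the suboptimality [19]. It is bounded for stepsizes of order $1/\sqrt T$. Substituting such a stepsize gives the following.

**Corollary 1.** *Take $\eta_t=\min\{c(1-\mu)^2/(L\sqrt T),\sqrt{D/(L\sigma^2T)}\}$, and let $o$ be uniform on $\{0,\dots,T-1\}$. Then*

$$
\mathbb E\Big[N(\nabla F(x_o))^2+\|\nabla F(x_o)\|_{(1/\sqrt T)}^2\Big]
\lesssim\frac{LD}{(1-\mu)^2\sqrt T}+\sigma\sqrt{\frac{LD}{T}} .
$$

In particular, $\mathbb E\|\nabla F(x_o)\|_1=\mathcal O(\sqrt d\,T^{-1/4})$, without large batches and without a transient phase that depends on $d$.

The bound also shows what the blocks contribute. The ratio $N(v)^2/\|v\|^2$ is a weighted *average* of the block densities $\|v_b\|_1^2/(d_b\|v_b\|^2)$, here evaluated at the true gradient. The analysis in [1] needs their *minimum*, evaluated at the error-corrected vectors.

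A weak condition gives the full Euclidean norm. If $d_b\|v_b\|_4^4\le\kappa\|v_b\|^4$ in every block, then by Cauchy–Schwarz the removed entries carry at most a $\sqrt{\alpha\kappa}$ share of $\|v\|^2$. Thus Corollary 1 bounds $\mathbb E\|\nabla F(x_o)\|^2$ whenever the true gradients satisfy this condition with $\kappa\le\sqrt T/4$.

### 3.2 The Error as Kinetic Energy

The proof is motivated by the fact that $\mathcal C$ is a subgradient of $\frac12N^2$. Formally, the system $\dot x=-\mathcal C(e)$, $\dot e=\eta\nabla F(x)-\mathcal C(e)$ dissipates the energy $\eta F(x)+\frac12N(e)^2$, however large $\|e\|$ may be. Similar energies appear in Hamiltonian descent [15] and in the analysis of Lion [16].

This observation does not apply directly to Algorithm 1. Small entries of the error oscillate at every step, and noise enters a nonsmooth energy. The next Lemma accounts for the oscillation.

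Fix $r$ and $u\in\partial(N^2)(r)$. In block $b$, write $\operatorname{mean}$ for the average over coordinates, and let $\theta=2\operatorname{mean}|r|$. Then $|u_j|\le\theta$, and $u_j=\theta\operatorname{sign}(r_j)$ whenever $r_j\ne0$. For a vector $p$, put $s=\operatorname{mean}|p|$, $\pi=(|p|-s)_+$, and

$$
R_b=\tfrac12(s-\theta)^2+2\operatorname{mean}[(\theta-|u|)\pi],
\qquad R(p,r,u)=\sum_bd_bR_b\ge0 .
$$

**Lemma 1.** *With $e^+=p-\mathcal C(p)$,*

$$
\|e^+-r\|^2-\tfrac12N(e^+)^2\le\|p-r\|^2-\tfrac12N(p)^2-2\langle u,p-r\rangle+2N(p)\|u\|-R .
$$

The remainder $R$ is what yields the Euclidean guarantee.

**Lemma 2.** *We have $N(p)^2\le8N(r)^2+4R$. For $0<\alpha\le1$,*

$$
N(p-r)^2+\|p-r\|_{(\alpha)}^2\lesssim N(p)^2+R/\alpha+\|u\|^2/\alpha^2 .
$$

To handle the noise, Appendix C smooths the energy by a supremal and then an infimal convolution. This borrows from Lasry and Lions [17], and from the use of Moreau envelopes as potentials in [18].

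### 3.3 Server Compression and Nesterov's Momentum

Let $\hat x_t=x_0-\sum_{k<t}\bar\Delta_k$. Each worker message has constant magnitude within a block, so the server can be analyzed in the maximum norm without losing a dimension factor.

**Lemma 3.** *If $\tilde{\mathcal C}$ is the identity or $\mathcal C_\infty$, then for every $n$,*

$$
\sum_{t<n}\|x_t-\hat x_t\|^2\le\frac1{(1-\mu)^2}\sum_{t<n}\operatorname{avg}_iN(p_{t,i})^2 .
$$

## 4 Lower Bounds

In this section $\mu=0$, the stepsize $\eta$ is constant, and $\varepsilon=\eta L\le c$. Every instance has an $L$-smooth objective that is bounded below. Its workers sample independently from one oracle satisfying Assumption 2. To cover both measures in Theorem 1, define

$$
\Psi(v)=\min\{N(v)^2,\ \|v\|_{(1/2)}^2\}.
$$

### 4.1 Stepsize and Number of Workers

**Theorem 2.** *Let $\tilde{\mathcal C}$ be the identity. Fix any $M,T\ge1$ and $\sigma>0$.*

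*(a) There is an instance with $F(x_0)=\inf F$ such that*
$$
\mathbb E\,\Psi(\nabla F(x_t))\gtrsim2^{-M}\varepsilon^6\sigma^2e^{c\varepsilon^2t}\qquad(1\le t\le T).
$$

*(b) There is an instance with $F(x_0)-\inf F\le C\eta\sigma^2$ such that, with probability one,*
$$
\Psi(\nabla F(x_t))\gtrsim\eta L\sigma^2\qquad(0\le t\le T).
$$

Part (a) shows that the exponent in Theorem 1 has the right order. In part (b), there is no factor $1/M$. The noise in that instance is symmetric, and almost all stochastic gradient entries in a block have equal magnitude. Hence the similarity of magnitudes observed in [1] does not by itself give a dimension-free speedup.

**Corollary 2.** *Let $\tilde{\mathcal C}$ be the identity. For all $M,T,D,\sigma$ and every $\eta\le c/L$, some instance satisfying Assumptions 1 and 2 has*
$$
\mathbb E\,\Psi(\nabla F(x_o))\gtrsim\min\{LD,\ \sigma\sqrt{LD/T}\}.
$$

For $LD\le\sigma^2\le LDT$, the optimally tuned worst-case rate of this method over all dimensions is therefore $\Theta(\sigma\sqrt{LD/T})$, for every $M$.

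The excluded fraction is also necessary.

**Proposition 1.** *Let $M=B=1$, $\sigma=0$, $d\ge2$, and let $\tilde{\mathcal C}$ be the identity. Take $F(x)=\frac L2(x^{(1)})^2$, where $x^{(1)}$ is the first coordinate, and $F(x_0)=D$. Then $\|\nabla F(x_t)\|^2\ge LD/2$ for all $t\le\frac12\sqrt{d/\varepsilon}$.*

For $d\approx K/\varepsilon$ and $T\approx\varepsilon^{-2}\ge K$, this gives $\sum_{t<T}\eta^2\|\nabla F(x_t)\|^2\gtrsim\sqrt K\,\eta D$. The right side of Theorem 1 is $\mathcal O(\eta D)$. A fraction below $1/d$ removes no entry, so the fraction $\eta L$ cannot be replaced by $o(\eta L)$.

### 4.2 The Scaling Factor on the Server

**Theorem 3.** *Let $M=2$, $B=1$ and $\tilde{\mathcal C}=\mathcal C$. For all $D,\sigma>0$, there is a convex quadratic instance in dimension $\lceil25/\varepsilon\rceil$, with initial gap $D$, such that with probability at least $1/2$,*

$$
\max_{t\le T}N(\nabla F(x_t))^2\gtrsim\varepsilon LD\,e^{c\varepsilon T}\qquad\text{for all }T.
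$$

When $\eta L\asymp1/\sqrt T$, the gradient grows like $e^{c\sqrt T}$. With $\mathcal C_\infty$ on the server, Theorem 1 gives $\mathcal O(1/\sqrt T)$ for the same instance and stepsize.

## 5 Conclusion

Blockwise scaled signs with error-feedback converge at the $1/\sqrt T$ rate of SGD uniformly in the dimension, in the blockwise $\ell_1$-norm and on all but a vanishing fraction of the Euclidean coordinates. Two conclusions of the contraction theory do not extend to this regime: linear speedup, and the safety of reusing the worker compressor on the server. The second is restored at no communication cost. Whether the same rate holds with momentum applied before compression remains open.

## Appendix A: Proof of Lemmas 1 and 2

*Proof of Lemma 1.* Work in one block, and let $s'=\operatorname{mean}|e^+|$. Since $|e^+|=\big||p|-s\big|$ and $|p|-s$ has mean zero, we have the identity

$$
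s'=2\operatorname{mean}\pi .
$$

Expanding the square gives

$$
\operatorname{mean}[(e^+-r)^2-(p-r)^2]=-s^2+2s\operatorname{mean}[r\operatorname{sign}(p)]\le-s^2+s\theta .
$$

Moreover, $2\operatorname{mean}[ur]=\theta^2$ and $|p|\le s+\pi$. Hence

$$
2\operatorname{mean}[u(p-r)]\le2s\operatorname{mean}|u|+\theta s'-2\operatorname{mean}[(\theta-|u|)\pi]-\theta^2 .
$$

Add these two inequalities and use

$$
-s^2+s\theta+s'\theta-\theta^2=\tfrac12s'^2-\tfrac12s^2-\tfrac12(s-\theta)^2-\tfrac12(s'-\theta)^2 .
$$

Drop the last square, multiply by $d_b$, and sum over blocks. By Cauchy–Schwarz, $\sum_bd_b\,s\operatorname{mean}|u|\le N(p)N(u)\le N(p)\|u\|$. ∎

*Proof of Lemma 2.* The first claim follows from $s^2\le2\theta^2+2(s-\theta)^2$. The bound on $N(p-r)$ follows from $\operatorname{mean}|p-r|\le s+\theta/2\le\frac32s+\frac12|s-\theta|$.

For the remaining bound, we use the following fact. At most $\beta d_b$ entries of a block $v_b$ exceed $\operatorname{mean}|v|/\beta$ in magnitude. After they are set to zero, the mean square is at most $(\operatorname{mean}|v|)^2/\beta$.

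Let $A=\{j\in\mathcal G_b:|u_j|>\theta/2\}$, which contains the support of $r_b$.

If $|A|>\alpha d_b/2$, then $\theta^2\le8\operatorname{mean}[u^2]/\alpha$. Apply the fact to $p-r$ with $\beta=\alpha$. The remaining mean square is at most

$$
(s+\theta/2)^2/\alpha\lesssim R_b/\alpha+\operatorname{mean}[u^2]/\alpha^2 .
$$

If $|A|\le\alpha d_b/2$, remove $A$. Outside $A$ we have $|p-r|\le s+\pi$. Let $q=\operatorname{mean}[\pi\mathbf 1_{A^c}]$. Then $q\le s$ and $\theta q+\frac12(s-\theta)^2\le R_b$, so

$$
q^2\le qs\le\theta q+\tfrac12(s-\theta)^2+\tfrac12q^2\le R_b+\tfrac12q^2 .
$$

Apply the fact to $\pi\mathbf 1_{A^c}$ with $\beta=\alpha/2$. At most $\alpha d_b$ entries have now been removed, and the remaining mean square of $p-r$ is at most $2s^2+8R_b/\alpha$.

Multiplying by $d_b$ and summing over blocks completes the proof. ∎

## Appendix B: Proof of Lemma 3

Step 3 gives $x_{t+1}-\mu^2m_t=x_t-\mu^2m_{t-1}-\tilde\Delta_t$. Therefore

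$$
x_t-\hat x_t=\tilde e_t+\mu^2m_{t-1}.
$$

For a sequence $v$, define the norm $[v]$ by $[v]^2=\sum_{t<n}\sum_bd_b\|v_{t,b}\|_\infty^2$. Then $[v]^2\ge\sum_{t<n}\|v_t\|^2$. Let $S^2=\sum_{t<n}\operatorname{avg}_iN(p_{t,i})^2$. By convexity, $[\bar\Delta]\le S$.

For $\mathcal C_\infty$, both $[\tilde e]$ and $[\tilde\Delta]$ are at most $\frac12[\tilde p]$, while $[\tilde p]\le S+[\tilde e]$. Thus $[\tilde e],[\tilde\Delta]\le S$. These two bounds also hold for the identity. Finally, $[m]\le S/(1-\mu)$, and $1+\mu^2/(1-\mu)\le1/(1-\mu)$. ∎

## Appendix C: Proof of Theorem 1

Assume $\inf F=0$, and put $\lambda=4\eta L\le1$. By induction, all iterates and errors have finite second moments.

**The potential.** Define

$$
H_t(z)=\max_y\Big\{\eta_tF(y)-\frac\lambda2\|y-z\|^2\Big\}.
$$

The objective is strongly concave, and its maximizer $y$ satisfies

$$
\nabla H_t(z)=\lambda(y-z)=\eta_t\nabla F(y).
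$$

Hence $z\mapsto y$ is $\frac43$-Lipschitz and $\nabla H_t$ is $\frac\lambda3$-Lipschitz. Since $F\ge0$, we have $0\le H_{t+1}\le H_t$ and $\|\nabla H_t\|^2\le\lambda H_t$. Smoothness and $\|\nabla F\|^2\le2LF$ also give $H_t\le\frac43\eta_tF$.

The error-corrected iterate $\tilde x_t=\hat x_t-\bar e_t$ satisfies $\tilde x_{t+1}=\tilde x_t-\eta_t\bar g_t$. Set

$$
V_t=\min_{r_1,\dots,r_M}\Big\{H_t(\tilde x_t+\bar r)+\operatorname{avg}_i\Big[N(r_i)^2+\frac\lambda2\|e_{t,i}-r_i\|^2-\frac\lambda4N(e_{t,i})^2\Big]\Big\}.
$$

The objective is strongly convex in $(r_i)$, so its minimizer is unique and determined by the past. Taking $r_i=0$ shows that $V_0\le\frac43\eta D$.

Fix $t$, suppress it where convenient, and let $(r_i)$ be the minimizer. Write

$$
z=\tilde x+\bar r,\quad w_i=e_i-r_i,\quad h=\nabla H_t(z),\quad a=\eta_t\nabla F(x_t).
$$

Since $N(e_i)^2\le2N(r_i)^2+2\|w_i\|^2$,

$$
V_t\ge H_t(z)+\tfrac12\operatorname{avg}_iN(r_i)^2\ge0. \tag{1}
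$$

The optimality condition is

$$
u_i:=\lambda w_i-h\in\partial(N^2)(r_i). \tag{2}
$$

Let $R_i=R(p_i,r_i,u_i)$, and define

$$
Q=\operatorname{avg}_i\big(\|u_i\|^2+\lambda\mathbb E_tR_i\big),\qquad
J=\lambda^2V_t+\lambda^2\|x_t-\hat x_t\|^2+\lambda\eta_t^2\sigma^2,\qquad
W=J+\lambda Q .
$$

**Auxiliary bounds.** By (2), the maximizer in $H_t(z)$ is $y=z+h/\lambda=\hat x_t-\bar u/\lambda$. Therefore

$$
\|a-h\|\le\tfrac\lambda4\|x_t-y\|\le\tfrac14\big(\sqrt J+\sqrt Q\big). \tag{3}
$$

By (1), $\|h\|^2\le\lambda V_t$. Together with (3), this gives

$$
\lambda\,\mathbb E_t\|\eta_tg_i\|^2\le\lambda\|a\|^2+\lambda\eta_t^2\sigma^2\lesssim W. \tag{4}
$$

The first part of Lemma 2 and (1) give the first bound below. The second then follows from $e_i=p_i-\eta_tg_i$ and (4):

$$
\lambda^2\operatorname{avg}_i\mathbb E_tN(p_i)^2\le16\lambda^2V_t+4\lambda Q\lesssim W,
\qquad\lambda^2\operatorname{avg}_iN(e_i)^2\lesssim W. \tag{5}
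$$

Next, (2) implies

$$
a=\lambda(p_i-r_i)-u_i-\lambda\eta_tg_i+(a-h).
$$

Apply Lemma 2 with $\alpha=\eta L=\lambda/4$, take $\mathbb E_t$, and average over $i$. By (3)–(5),

$$
N(a)^2+\|a\|_{(\eta L)}^2\lesssim J+Q. \tag{6}
$$

**One step.** Bound $V_{t+1}$ from above by keeping the same $r_i$. Smoothness gives

$$
\mathbb E_tH_{t+1}(z-\eta_t\bar g)\le H_t(z)-\langle h,a\rangle+\tfrac\lambda6\operatorname{avg}_i\mathbb E_t\|\eta_tg_i\|^2 .
$$

Apply Lemma 1 to each worker, and use

$$
\begin{aligned}
\mathbb E_t\|p_i-r_i\|^2&=\|w_i\|^2+2\langle w_i,a\rangle+\mathbb E_t\|\eta_tg_i\|^2,\\
\mathbb E_tN(p_i)^2&\ge N(e_i+a)^2\ge N(e_i)^2-2N(e_i)N(a).
\end{aligned}
$$

By (2), the inner products combine to

$$
\langle\lambda w_i-h,a\rangle-\lambda\langle u_i,w_i+a\rangle=-\|u_i\|^2+\langle u_i,a-h\rangle-\lambda\langle u_i,a\rangle .
$$

Consequently,

$$
\begin{aligned}
\mathbb E_tV_{t+1}-V_t\le{}&-\tfrac12Q+\langle\bar u,a-h\rangle\\
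&+\lambda\operatorname{avg}_i\Big[\mathbb E_t\|\eta_tg_i\|^2+\|u_i\|\big(\|a\|+\mathbb E_tN(p_i)\big)+\tfrac12N(e_i)N(a)\Big].
\end{aligned}
$$

By (3), the inner product is at most $\frac14Q+\frac14\sqrt{JQ}$. By (4)–(6) and Cauchy–Schwarz, the second line is at most

$$
C\sqrt{W(J+Q)}\le C\big(\sqrt J+\sqrt{\lambda Q}\big)\big(\sqrt J+\sqrt Q\big).
$$

For $\lambda$ below an absolute constant, Young's inequality now yields

$$
\mathbb E_tV_{t+1}\le V_t-\tfrac18Q_t+CJ_t. \tag{7}
$$

**Summation.** Let $\Gamma=1/(1-\mu)$. Lemma 3 and (5) imply, for $n\le T$,

$$
\sum_{t<n}\mathbb EJ_t\le17\Gamma^2\lambda^2\sum_{t<n}\mathbb EV_t+4\Gamma^2\lambda\sum_{t<n}\mathbb EQ_t+\lambda\sigma^2\sum_{t<T}\eta_t^2. \tag{8}
$$

The stepsize condition makes $\Gamma^2\lambda$ as small as required. Summing (7) therefore gives

$$
\mathbb EV_n+\tfrac1{16}\sum_{t<n}\mathbb EQ_t\le Y_n:=\tfrac43\eta D+C\lambda\sigma^2\sum_{t<T}\eta_t^2+C\Gamma^2\lambda^2\sum_{t<n}\mathbb EV_t .
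$$

Thus $Y_{n+1}\le(1+C\Gamma^2\lambda^2)Y_n$, and $Y_T\le e^{C\Gamma^2\lambda^2T}Y_0$. By (8), $\sum_{t<T}\mathbb E(J_t+Q_t)\lesssim Y_T$. Summing (6) proves the Theorem. ∎

## Appendix D: Proof of Theorem 2 and Corollary 2

### D.1 Part (a)

Use one block, split into sets $A,I_0,I_1$. Let $|I_0|=|I_1|=n$ be a large power of two. Choose $|A|$ so that $\delta=|A|/d$ lies in $[c\varepsilon^2,2c\varepsilon^2]$. Using rows of a Hadamard matrix, choose orthogonal vectors $\omega_{-1},\dots,\omega_T$, where $\omega_t$ has entries $\pm1$ on $I_{t\bmod2}$ and zero elsewhere.

We first prescribe the trajectory. Put $s_t=s_0(1+\delta)^t$, $\kappa=(1+\delta^2)/(2\delta)$, and

$$
p_t=s_t(\kappa\mathbf 1_A+\delta\omega_t-\omega_{t-1}).
$$

The mean magnitude of $p_t$ is $s_t$, so $\mathcal C(p_t)=s_t(\mathbf 1_A+\omega_t-\omega_{t-1})$. The input required at time $t+1$ is

$$
a_{t+1}=p_{t+1}-p_t+\mathcal C(p_t)=s_t\big((1+\delta\kappa)\mathbf 1_A+\delta(1+\delta)\omega_{t+1}-2\delta\omega_t\big).
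$$

Every entry has magnitude at least $\delta s_t$, and $\|a_{t+1}\|\lesssim s_t\sqrt{\delta d}$.

Let $x_0=0$ and $x_{t+1}=x_t-\mathcal C(p_t)$. Projecting onto $\omega_t$ shows that $\|x_{t+1}-x_j\|\ge s_t\sqrt n$ for $j\le t$. Hence the balls with centers $x_{t+1}$ and radii $\rho_t=s_t\sqrt n/3$ are disjoint and avoid $x_0$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ near zero and vanishes on $[1,\infty)$. Define

$$
F(x)=\frac1\eta\sum_{t<T}\big(\rho_t\|a_{t+1}\|+\langle a_{t+1},x-x_{t+1}\rangle\big)\,\chi\Big(\frac{\|x-x_{t+1}\|^2}{\rho_t^2}\Big).
$$

Then $F\ge0=F(x_0)$ and $\eta\nabla F(x_{t+1})=a_{t+1}$. The Hessian has norm at most $C\max_t\|a_{t+1}\|/(\eta\rho_t)\lesssim\sqrt\delta/\eta$. This is at most $L$ for small $c$.

Let the oracle return $\pm p_0/\eta$ with equal probabilities at $x_0$, and the exact gradient elsewhere. Choose $s_0$ so that $\|p_0\|=\eta\sigma$. Then $ds_0^2\gtrsim\delta\eta^2\sigma^2$. With probability $2^{-M}$, all workers receive the plus sign and follow the prescribed trajectory. On this event,

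$$
\Psi(\nabla F(x_{t+1}))\ge\frac{d\delta^2s_t^2}{2\eta^2}\gtrsim\delta^3\sigma^2(1+\delta)^{2t}.\qquad∎
$$

### D.2 Part (b)

The noise in this construction makes all workers use a larger scale while certain coordinates move uphill. This effect survives averaging. The dimension is exponential in $T$.

Let $n=\lceil C/\varepsilon\rceil$, $K=C_0n$, $\delta=1/K$ and $k=2^{T+1}$, where $C_0$ is a large absolute integer. Block 1 consists of a set $A$ of size $k$ and a set $I$ made of $K-1$ copies of the cube $\{\pm1\}^{T+1}$. Let $\omega_0,\dots,\omega_T$ be the coordinate functions of the cube, extended by zero outside $I$. Block 2 has $k$ coordinates.

**A reference sequence.** Run the worker recursion on block 1 with inputs $a_t\mathbf 1_A+\nu_t\omega_t$, where

$$
a_t=2.1+15\sin(2\pi t/n),\qquad\nu_t=2-\sin(2\pi t/n).
$$

Let $s_t$ be the scale, let $P_t$ be the common value of $p_t$ on $A$, and put $U_t=d_1^{-1}\sum_{l\in I}e_{t,l}^2$. On $I$, the error $e_t$ depends only on $\omega_0,\dots,\omega_{t-1}$. Averaging over $\omega_t$ gives

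$$
s_t=\delta|P_t|+\frac1{d_1}\sum_{l\in I}\max\{|e_{t,l}|,\nu_t\},
\qquad
U_{t+1}\le U_t+\nu_t^2-s_t^2+2\delta|P_t|s_t. \tag{9}
$$

Let $\Sigma_t=\sum_{j\le t}\sin(2\pi j/n)$, which lies in $[0,n]$. We prove by induction that

$$
Z_t:=P_t-\nu_t-16\Sigma_t-U_t/2\ge0 .
$$

Initially $Z_0=0.1$. Suppose that $Z_j\ge0$ for $j\le t$. Then $P_j\ge\nu_j$, so $s_j\ge\nu_j$ by (9). Also $P_{j+1}=P_j-s_j+a_{j+1}\le(1-\delta)P_j+18$, which gives $\delta P_j\le18$.

Let $S=\max_{j\le t}s_j$. For $l\in I$, we have $|e_{j+1,l}|\le\max\{s_j,|e_{j,l}|+\nu_j-s_j\}$. These errors are therefore bounded by $S$, and $U_j\le Ss_j$. By (9), $U_j$ can increase only when $s_j\le37$, and then by at most $333$. Thus $U_j\le37S+333$. Since $s_j\le21+\sqrt{U_j}$, it follows that $S\le C_1$ and $U_j\le C_1^2$. The constant $C_1$ does not depend on $C_0$.

As $s_t+\nu_t\ge2$, (9) gives $s_t-\nu_t\le(U_t-U_{t+1})/2+C_1\delta P_t$. Hence

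$$
Z_{t+1}\ge Z_t+0.1-C_1\delta P_t\ge(1-C_1\delta)Z_t+0.1-C_1\delta(16n+3+C_1^2/2)\ge0
$$

for large $C_0$. This completes the induction.

The inequality $P_t\ge\nu_t$ states that $\sum_{j<t}(s_j-\nu_j)\le0.1(t+1)+16n$. Each summand is nonnegative, $a_j\le17.1$, and $a_j\nu_j$ has mean $-3.3$ over a period. Consequently,

$$
\sum_{j<t}a_js_j\le-1.5t+Cn. \tag{10}
$$

**The objective.** Put $\xi_t=-\sum_{j<t}s_j$. Define $f$ by $f(0)=0$ and $f'(\xi_t)=a_t$, with $f'$ interpolated linearly and extended by constants. Since $s_j\ge1$, the derivative $f'$ is $\mathcal O(1/n)$-Lipschitz, and $|f'|\le18$. For large $n$, (10) and $s_j\le C_1$ give

$$
f(\xi_t)=-\sum_{j<t}s_j\frac{a_j+a_{j+1}}2\ge t-C_2n
$$

for an absolute $C_2\ge1$. Let $b=C_2nk$. Choose $G$ with $G(v)=v$ for $v\ge-b$, and with $G'$ decreasing linearly to zero at $-2b$ and vanishing below that point. Set

$$
F(x)=\frac1\eta\,G\Big(\sum_{l\in A}f(x^{(l)})+\sum_{l\in\mathcal G_2}x^{(l)}\Big),\qquad x_0=0 .
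$$

The argument of $G$ has squared gradient norm $\mathcal O(k)$. Thus $\nabla F$ is $\mathcal O(1/(n\eta))$-Lipschitz, and the choice of $n$ makes this at most $L$. Also $F(x_0)-\inf F\le2b/\eta$.

At points whose coordinates in $A$ all equal $\xi_t$, let the oracle add $\pm\nu_t\omega_t/\eta$ with equal probabilities. Elsewhere it is exact. Changing these signs only reflects the cube, so it changes neither $s_t$ nor $P_t$.

By induction, every worker sends $s_t$ on $A$ and $1$ on block 2. Indeed, $x_t$ then equals $\xi_t$ on $A$ and $-t$ on block 2. The argument of $G$ is $k(f(\xi_t)-t)\ge-b$, so $G'=1$ and the next inputs are the prescribed ones.

The variance is at most $\sigma_0^2=9Kk/\eta^2$, and the initial gap is $\mathcal O(\eta\sigma_0^2)$. Block 2 alone gives

$$
\Psi(\nabla F(x_t))\ge\frac k{2\eta^2}=\frac{\sigma_0^2}{18K}\gtrsim\varepsilon\sigma_0^2 .
$$

Finally, replace $F$ by $\tau^2F(\cdot/\tau)$ and multiply the noise by $\tau=\sigma/\sigma_0$. ∎

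### D.3 Corollary 2

Apply part (b) with variance $\min\{\sigma^2,D/(C\eta)\}$. This gives a lower bound of order $\min\{\eta L\sigma^2,LD\}$.

In one dimension without noise, the algorithm is gradient descent. Take $F(x)=\ell x^2/2$ with $\ell=\min\{L,1/(2\eta T)\}$ and $F(x_0)=D$. Then $|x_t|\ge|x_0|/2$ for $t\le T$. This gives a lower bound of order $\min\{D/(\eta T),LD\}$.

The claim follows from $\max\{\eta L\sigma^2,D/(\eta T)\}\ge\sigma\sqrt{LD/T}$. ∎

## Appendix E: Proof of Proposition 1 and Theorem 3

Both proofs use the following calculation for $B=1$ and $d\ge2$. Compressing a vector whose last $d-1$ entries are equal leaves an error $(e,q,\dots,q)$ with $|e|=(d-1)|q|$. If the next input is $(a,0,\dots,0)$, the error keeps this form. The first entry of the message is

$$
\Delta=\operatorname{sign}(e+a)\frac{|e+a|+|e|}d .
$$

In particular,

$$
\Big|\Delta-\frac{2e}d\Big|\le\frac{3|a|}d,\qquad|e+a-\Delta|\le|e|+|a|. \tag{11}
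$$

Below, $x_t,e_t,\tilde e_t,\Delta_t$ denote first coordinates. By scaling, we take $x_0=1$.

*Proof of Proposition 1.* As long as the iterates have magnitude at most $2$, we have $|e_j|\le2\varepsilon j$ and $|\Delta_j|\le(4j+2)\varepsilon/d$. Hence $|x_t-1|\le2\varepsilon t^2/d\le\frac12$ in the stated range. Thus $\|\nabla F\|^2\ge L^2/4=LD/2$ there. ∎

*Proof of Theorem 3.* Let $d=\lceil25/\varepsilon\rceil$, and choose a transcendental $h$ with $24<dh<24+1/d$. Take $F(x)=\frac\ell2(x^{(1)})^2$, where $\ell=h/\eta$. Then $cL\le\ell\le L$.

At the initial point only, the oracle adds $\pm(\zeta/\eta)(0,1,\dots,1)$ with equal probabilities. Here $\zeta\in(0,1/d)$ is rational and small enough to meet the variance bound. With probability $1/2$, the two workers receive opposite signs. We work on this event.

The workers then have equal first coordinates and opposite remaining coordinates. This persists as long as $e_t\ne0$ and the initial point is not revisited. Both conditions hold for all $t\ge1$. To see this, note that $\Delta_0=(h+(d-1)\zeta)/d$, and that all later worker messages and all server messages have first entries of the form $(e+a\pm e)/d$. By induction, $x_t,e_t,\tilde e_t$ are values at $h$ of rational polynomials of degree exactly $t$. Transcendence gives $e_t\ne0$ and $x_t\ne1$.

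The server therefore receives $(\Delta_t,0,\dots,0)$, and (11) applies to both stages. For $Z_t=(x_t,e_t,\tilde e_t)^\top$ and $t\ge1$,

$$
Z_{t+1}=Z_t+\frac1d\begin{pmatrix}0&0&-2\\24&-2&0\\0&2&-2\end{pmatrix}Z_t+\mathcal O\Big(\frac{\|Z_t\|}{d^2}\Big),
\qquad Z_1=(1,0,0)^\top+\mathcal O(1/d).
$$

The characteristic polynomial is $(z+6)(z^2-2z+16)$. Let $\alpha_t$ and $\beta_t$ be the coordinates of $Z_t$ along fixed eigenvectors for $1+\mathrm i\sqrt{15}$ and $-6$. Then $\|Z_t\|\asymp|\alpha_t|+|\beta_t|$, and

$$
|\alpha_{t+1}|\ge\Big(1+\frac1d\Big)|\alpha_t|-\frac{C\|Z_t\|}{d^2},
\qquad
|\beta_{t+1}|\le|\beta_t|+\frac{C\|Z_t\|}{d^2}.
$$

Since $(1,0,0)^\top$ is not an eigenvector, $|\alpha_1|\gtrsim1$ and $|\beta_1|\le C'|\alpha_1|$ for an absolute $C'\ge1$. For large $d$, the displayed inequalities preserve $|\beta_t|\le C'|\alpha_t|$ and give $|\alpha_{t+1}|\ge(1+\frac1{2d})|\alpha_t|$.

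Let $X=\max_{t\le T}|x_t|$. Applying (11) first to the workers and then to the server gives $\|Z_T\|\lesssim(1+T/d)^2X$. Hence $X\gtrsim e^{cT/d}$. The value of $N(\nabla F)^2$ at iteration $t$ is $2\ell Dx_t^2/d$, and the Theorem follows. ∎
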